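# Distillation-based Collaborative Learning without Public Data Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In distillation-based collaborative learning, parties communicate only through predictions on unlabeled public inputs. Existing nonparametric guarantees require the public distribution to cover the private one. We show that coverage is unnecessary. Let the private inputs lie on an unknown $d$-dimensional analytic manifold, and draw the public inputs from any compactly supported density whose support is disjoint from it. For Matérn kernels and the kernels of two-layer ReLU networks, we prove that the kernel version of FedMD attains the centralized minimax rate for $\beta$-smooth targets, with no logarithmic loss and for any number of heterogeneous parties. There is exactly one exception, in which the algorithm is inconsistent. For ReLU kernels it consists of full-dimensional private data in odd dimension. One spare input coordinate removes the exception and extends the guarantee to every depth. We also determine the cost: with $n$ private samples, order $n^{d/(2\beta+d)}$ public inputs and $\exp(\Theta(n^{1/(2\beta+d)}))$ rounds are necessary and sufficient. A change to the server alone reduces the number of rounds to $O(n^{d/(2\beta+d)})$.

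## 1 Introduction

Distillation-based Collaborative Learning (DCL) lets several parties train together without exchanging data or model parameters [17, 20]. Each party predicts on a shared set of unlabeled inputs, a server averages the predictions, and each party fits the average. The public inputs are the only channel through which knowledge travels.

Park, Hong, and Hwang [25] proved that this channel can be almost lossless. Their kernel version of FedMD, called DCL-KR, is nearly minimax optimal for any number of statistically heterogeneous parties. They assume that the private input distribution has a bounded density with respect to the public one. They regard such coverage as a natural requirement, observe a loss of accuracy when CIFAR10 serves as public data for a task on faces, and leave different supports for future work.

This case matters, because parties often collaborate when inputs like theirs cannot be published. Synthetic noise does not restore the assumption either: a distribution on a low-dimensional manifold has no density with respect to it.

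There is good reason to expect failure without coverage. A finitely smooth kernel space contains functions that are large on the private support and zero on the public one. Distillation erases such a function, however many public inputs are used. Nevertheless, we prove that the repeated cycle of local training and distillation recovers the full statistical accuracy of pooled training. Our contributions are the following.

1. In Section 3, we determine the worst-case learning curve of DCL-KR under disjoint supports up to constants. It reaches the minimax rate, and the required number of public inputs is governed by the intrinsic dimension of the private data.
2. In the same section, we classify all failures for Matérn and two-layer ReLU kernels. We show that one additional input coordinate prevents failure for every Matérn kernel and every ReLU kernel of any depth.
3. In Section 4, we obtain the same estimator in a sublinear number of rounds, with messages of finite precision and no change to the work of a party in each round.

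## 2 Related Work

**Distillation-based Collaborative Learning.** The closest work is [25], which builds on [24] and on the nonparametric analysis of FedAvg by Su, Xu, and Yang [33]. We use their algorithm and their recurrence for its iterates. Their error analysis treats the public inputs as Nyström centers [27] and shows that projecting onto these centers changes the target very little. That property fails under disjoint supports. Table 1 compares the guarantees. The theorem of [25] allows general kernels, whereas without coverage the answer depends on the kernel. Afonin and Karimireddy [1] study distillation between kernel models without public data, by exchanging the models.

**Table 1.** Guarantees for a Matérn kernel of non-integer Sobolev order $\tau>d/2$ on a cube in $\mathbb R^d$. Here $L=n^{1/(2\beta+d)}$. The parameters of [25] are $r=\beta/(2\tau)$ and $s=d/(2\tau)$.

| Method | Public support | Smoothness | $L^2$ error | Public inputs | Rounds |
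|---|---|---|---|---|---|
| DCL-KR [25] | covering | $\tau\le\beta\le2\tau$ | $L^{-\beta}\log n$ | $L^{2\tau}\log^3n$ | $L^{2\tau}$ |
| DCL-KR (Theorem 3.4) | disjoint | $\beta>d/2$ | $L^{-\beta}$ | $L^d$ | $e^{L}$ |
| Algorithm 2 (Theorem 4.1) | disjoint | $\beta>d/2$ | $L^{-\beta}$ | $L^d$ | $L^d$ |

**Distillation on Unrelated Inputs.** Linear students trained on unlabeled inputs are analyzed in [11, 26]. Subliminal learning [9] shows that predictions on noise can transfer a task, and recent explanations use kernel dynamics [18] or noisy inverse problems [8]. To our knowledge, no earlier work proves a nonparametric minimax rate for distillation through inputs disjoint from the data.

**Approximation from Exterior Points.** Non-integer powers of $1-\Delta$ are antilocal: a nonzero function and its image cannot both vanish on an open set [22, 30]. For the fractional Laplacian, this yields approximation of arbitrary functions by exterior control [12, 14]. Rüland and Salo [28, 29] showed that the cost is exponential in a power of the inverse accuracy. García-Ferrero and Rüland [13] obtained related estimates from moments and analytic continuation. We borrow these ideas, together with the extension variable of [7, 31]. The special role of integer Matérn orders [21] and of odd dimensions for ReLU networks [23] is known in other contexts. Exterior centers with large coefficients also occur in the method of fundamental solutions [4], and exponentially weak regularization occurs in Gaussian kernel regression with Sobolev targets [19]. Our problem additionally requires an optimal number of random centers, data on a manifold, neural kernels, and control of the statistical error.

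## 3 DCL-KR with Disjoint Supports

### 3.1 Preliminaries

Let $k$ be a kernel on $\mathbb R^p$ with reproducing kernel Hilbert space $\mathbb H_k$ and norm $\|\cdot\|_k$, and put $k_x=k(\cdot,x)$. We consider two families.

The **Matérn kernel** with parameter $\nu>0$ is
$$k(x,z)=F_\nu(|x-z|^2),\qquad F_\nu(s)=\frac1{\Gamma(\nu)}\int_0^\infty v^{\nu-1}e^{-v-s/(4v)}\,dv. \tag{1}$$
Its Fourier transform is proportional to $(1+|\xi|^2)^{-\nu-p/2}$. The choice $\nu=1/2$ gives the Laplace kernel.

For the **ReLU kernels**, put $\bar x=(x,1)$, $\hat x=\bar x/|\bar x|$, $\psi_0(t)=\Theta_0(t)=t$, and
$$\psi_1(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},\qquad \psi_\ell=\psi_1\circ\psi_{\ell-1},\qquad \Theta_\ell=\psi_\ell+\Theta_{\ell-1}\cdot(\psi_1'\circ\psi_{\ell-1}).$$
For $\ell\ge1$ hidden layers of infinite width, the kernel is
$$k(x,z)=|\bar x||\bar z|\,\psi(\hat x\cdot\hat z),$$
where $\psi=\psi_\ell$ gives the feature kernel and $\psi=\Theta_\ell$ gives the neural tangent kernel. The *two-layer* kernels are those with $\ell=1$.

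We set $\tau=\nu+p/2$, with the convention $\nu=1/2$ for both two-layer kernels. For these two kernels, $\tau$ is an integer exactly when $p$ is odd.

### 3.2 DCL-KR Algorithm

The pooled sample $(x_j,y_j)_{j\le n}$ is i.i.d., with input distribution $\rho$ supported on $\mathcal X$ and regression function $f^*$. It is split into datasets $D_1,\dots,D_m$ of sizes $n_1,\dots,n_m$. The split may depend arbitrarily on the inputs, but given the inputs it is independent of the labels.

The public inputs $Z=\{z_1,\dots,z_{n_0}\}$ are an independent i.i.d. sample from a distribution $\tilde\rho$ with support $\mathcal Z$. Let $W=\operatorname{span}\{k_z:z\in Z\}$. For $\mathbf v\in\mathbb R^{n_0}$, let $\mathcal I\mathbf v\in W$ be the minimum norm interpolant of $\mathbf v$ on $Z$. Fix $E\in\mathbb N$ and $\eta\in(0,1/\kappa^2)$, where $\kappa^2=\sup_{x\in\mathcal X\cup\mathcal Z}k(x,x)$.

> **Algorithm 1 (DCL-KR [25]).** Set $\mathbf v_0=0$. For $t=0,\dots,T-1$:
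> 1. The server broadcasts $\mathbf v_t$, and every party distills it into $f_t=\mathcal I\mathbf v_t$.
> 2. Starting from $f_t$, party $i$ takes $E$ steps $h\mapsto h-\frac{\eta}{n_i}\sum_{(x,y)\in D_i}(h(x)-y)k_x$ and uploads the resulting predictions on $Z$.
> 3. The server averages the uploads with weights $n_i/n$ to obtain $\mathbf v_{t+1}$.
>
> Every party outputs $f_T=\mathcal I\mathbf v_T$.

In [25], the interpolant is obtained as the limit of gradient descent on the public data.

### 3.3 Theoretical Results

**Assumption 3.1.** Let $1\le d\le p$ and $I=[-1,1]^d$. The distribution $\rho$ is the law of $\Phi(u)$, where $u$ has a density on $I$ bounded above and away from zero. The map $\Phi$ is real analytic near $I$, and is injective with injective differential on $I$.

**Assumption 3.2.** For some $\beta>d/2$ and $R,\gamma>0$,
$$\|f^*\|_{H^{\sigma}(\mathbb R^p)}\le R\quad\text{with}\quad\sigma=\beta+\frac{p-d}2,\qquad \operatorname{Var}(y\mid x)\le\gamma^2.$$

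**Assumption 3.3.** The distribution $\tilde\rho$ has a Lebesgue density, and its support $\mathcal Z$ is compact and disjoint from $\mathcal X$.

These conditions have the following meaning.

- Assumption 3.1 includes a full-dimensional cube and curved low-dimensional supports. The algorithm does not know $\Phi$.
- By the trace theorem, Assumption 3.2 describes Sobolev smoothness $\beta$ along $\mathcal X$. The target need not belong to $\mathbb H_k$.
- Assumption 3.3 permits, for example, uniform noise on a small ball far from all private inputs.

Write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm. Let $\mathcal R(\hat f)$ be the supremum of $\mathbb E\|\hat f-f^*\|_\rho^2$ over the targets and noise laws in Assumption 3.2. Even with pooled data, every estimator has $\mathcal R(\hat f)\ge cn^{-2\beta/(2\beta+d)}$ (see [32] and Appendix A.2.6).

Throughout, positive constants may depend on the kernel, $\eta$, $E$, and the objects fixed in the assumptions. They never depend on $n$, $n_0$, $T$, $m$, the split, or $f^*$. Put
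$$T^*=\big\lceil\exp\big(n^{1/(2\beta+d)}\big)\big\rceil.$$

**Theorem 3.4.** *Suppose that Assumptions 3.1–3.3 hold together with one of the following conditions:*

*(a) $k$ is a Matérn or two-layer ReLU kernel, and $\tau\notin\mathbb N$;*

*(b) $k$ is a Matérn or two-layer ReLU kernel, and $d<p$;*

*(c) $k$ is a ReLU kernel of any depth, and $\mathcal X$ lies in an affine hyperplane.*

*Then for every $m$, every split, every $n_0\ge1$, and $3\le T\le T^*$,*
$$c\Big((\log T)^{-2\beta}+n_0^{-2\beta/d}\Big)\le\mathcal R(f_T)\le C\Big((\log T)^{-2\beta}+n_0^{-2\beta/d}\Big). \tag{2}$$
*The lower bound holds for all $T\ge3$. In particular, if $n_0\ge n^{d/(2\beta+d)}$, then*
$$\mathcal R(f_{T^*})\le Cn^{-\frac{2\beta}{2\beta+d}}.$$

Thus disjoint supports do not change the statistical rate. The required number of public inputs has the order of the smallest dimension that any linear approximation space with this accuracy can have.

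The cost appears in the number of rounds. The lower bound applies more generally to any estimator in $W$ with $\mathbb E\|\hat f\|_k^2\le CT$. A polynomial number of rounds of Algorithm 1, or a polynomial bound on the model norm, therefore allows only a logarithmic rate.

For Matérn and two-layer kernels, one case remains.

**Theorem 3.5.** *Let $k$ be a Matérn or two-layer ReLU kernel with $\tau\in\mathbb N$, and suppose that Assumptions 3.1 and 3.3 hold with $d=p$. There is a smooth target satisfying Assumption 3.2 such that*
$$\inf_{h\in W}\|h-f^*\|_\rho\ge c$$
*for every finite $Z\subset\mathcal Z$. Hence DCL-KR is inconsistent for all choices of $n_0$, $T$, $E$, and $\eta$.*

For example, take private data on a full-dimensional cube and the two-layer neural tangent kernel. Then DCL-KR is minimax optimal in every even dimension and inconsistent in every odd dimension. The obstruction can always be avoided.

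**Corollary 3.6.** *Let $k$ be any Matérn kernel or any ReLU kernel of any depth. Suppose that Assumptions 3.1 and 3.2 hold, and let $\tilde\rho$ have any compactly supported density. Append one input coordinate, equal to zero on private and test inputs and independently uniform on $[1,2]$ on public inputs. Then DCL-KR with the same kernel formula on $\mathbb R^{p+1}$ satisfies the upper bounds of Theorem 3.4.*

The added coordinate leaves all kernel values between private inputs unchanged. Comparing with Theorem 3.5, we see that the private learning problem alone cannot decide whether distillation without coverage succeeds. In particular, eigenvalue decay and source conditions cannot decide it.

#### 3.3.1 Proof Sketch of Theorem 3.4 and Comments

DCL-KR is gradient descent on $W$ for a reweighted private loss. It therefore competes with every element of $W$ whose norm is much smaller than $\sqrt T$. We construct an element with error $O(L^{-\beta})$ and norm $e^{O(L)}$ from $O(L^d)$ public inputs. Its public predictions need not resemble the values of $f^*$ on $Z$.

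The construction is dual. We show that a signed measure on $\mathcal X$ has small moments whenever its kernel potential is small on a public ball (Appendix A.2.2). On that ball, all such potentials are exponentially close to a space of dimension $L^d$. A VC argument then shows that smallness at $O(L^d)$ random points implies smallness on a fixed fraction of the ball, and analyticity extends it to the whole ball (Appendix A.2.3). Since a fixed fraction suffices, no logarithm is lost, and the exponent is $d$ in place of $p$.

Analyticity also shows that after $T$ rounds the iterates have only $O((\log T)^d)$ effective degrees of freedom. This gives both the variance bound and the lower bound (Appendices A.2.4–A.2.6).

## 4 DCL-KR with Server-side Extrapolation

The long run of Algorithm 1 need not involve the parties. One round maps the broadcast vector to the next consensus by a fixed affine map $\mathbf v\mapsto G\mathbf v+\mathbf b$. The server can identify this map and iterate it alone. This is inexpensive because Theorem 3.4 allows $n_0$ to be small.

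> **Algorithm 2.**
> 1. Run one round from each of the broadcast vectors $0,\mathbf e_1,\dots,\mathbf e_{n_0}$. The averaged replies are $\mathbf b$ and $G\mathbf e_j+\mathbf b$.
> 2. The server computes $\mathbf v_T=\sum_{t<T}G^t\mathbf b$ by repeated squaring of $\begin{pmatrix}G&\mathbf b\\0&1\end{pmatrix}$.
> 3. The server broadcasts $\mathbf v_T$, and every party outputs $\mathcal I\mathbf v_T$.

**Theorem 4.1.** *In the setting of Theorem 3.4 or Corollary 3.6, take $n_0=\lceil n^{d/(2\beta+d)}\rceil$ and $T=T^*$. Algorithm 2 has risk at most $Cn^{-2\beta/(2\beta+d)}$. It uses $n_0+1$ rounds, one final broadcast, and $O(n^{1/(2\beta+d)})$ matrix multiplications at the server. If the public density is bounded, the risk bound persists when each transmitted number is rounded to an expected length of $O(n^{1/(2\beta+d)})$ bits.*

The queries in Step 1 do not depend on the replies, so they may also be sent together in one round. The proof is in Appendix B.

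## 5 Conclusions

For the kernels studied here, public inputs need not resemble private ones for distillation to match centralized learning. Apart from one exceptional case, which a spare coordinate removes, noise supported away from the data suffices in the smallest possible quantity. The lack of coverage instead makes the problem severely ill-conditioned. One can pay for this with many rounds or with higher numerical precision. Appendix C describes the limits of these results.

## A Details on Section 3

Standard tools are collected in Appendix A.5. The constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line.

### A.1 Basic Notions

For functions, $\|\cdot\|_\infty$ is the supremum norm on $\mathcal X$, and $\|f\|_n^2=n^{-1}\sum_jf(x_j)^2$. Dot products of complex vectors are bilinear. Since $\Phi$ is bi-Lipschitz on $I$,
$$\rho(B(x,t))\le Ct^d\quad(x\in\mathbb R^p,\ t>0),\qquad \rho(B(x,t))\ge ct^d\quad(x\in\mathcal X,\ t\le1). \tag{3}$$
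Since $\sigma>p/2$, the Fourier transform of $f^*$ has $L^1$ norm at most $C$. In particular, $\|f^*\|_\infty\le C$.

**Lemma A.1.** *Each kernel of Section 3.1 is real analytic off the diagonal. There is an integer $M$ such that every $\varphi\in C^M(\mathbb R^p)$ supported in a fixed compact set belongs to $\mathbb H_k$, with $\|\varphi\|_k\le C\|\varphi\|_{C^M}$.*

*Proof.* For Matérn kernels, $F_\nu$ is holomorphic on $\operatorname{Re}s>0$ and $\mathbb H_k=H^\tau(\mathbb R^p)$.

For ReLU kernels, we have $\psi_1(0)=1/\pi$, $\psi_1'(0)=1/2$, $\psi_1(1)=1$, and $\psi_1''(t)=1/(\pi\sqrt{1-t^2})$. Thus the Taylor coefficients of $\psi_1$ are nonnegative and sum to one, and the coefficient of $t^{2N}$ is at least $c(N+1)^{-3}$. Induction on $\ell$ gives
$$\psi-2^{1-\ell}\psi_1\ \text{ has nonnegative, summable Taylor coefficients.} \tag{4}$$
Hence $\psi$ is bounded and holomorphic on the unit disc. Analyticity follows because $|\hat x\cdot\hat z|<1$ for $x\ne z$.

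On the unit sphere of $\mathbb R^{p+1}$, the kernel $\psi_1(\hat x\cdot\hat z)$ has eigenvalues at least $c(1+j)^{-p-3}$ on harmonics of even degree $j$ [3, Appendix D]. Its space therefore contains the even $C^M$ functions continuously for large $M$. By (4), the same holds for $\psi$. Apply this to the even extension of $\hat x\mapsto\varphi(x)/|\bar x|$. ∎

In particular, arbitrary values at distinct points can be interpolated, so $\mathcal I$ is well defined almost surely.

Give $\mathbb R^n$ the norm $\|\mathbf a\|^2=n^{-1}\sum_ja_j^2$, and scale $\mathbb R^{n_i}$ in the same way. Let $S$ and $S_i$ evaluate a function in $\mathbb H_k$ on the pooled and local inputs. Let $\Omega$ be block diagonal with blocks $\sum_{s<E}(1-\eta S_iS_i^*)^s$. As in [25, 33], the inequalities $0\le\eta S_iS_i^*\le1$ give
$$1\le\Omega\le E,\qquad 1-\eta S^*\Omega S=\sum_i\frac{n_i}n(1-\eta S_i^*S_i)^E\ge0.$$
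The average of the locally updated models is $f_t-\eta S^*\Omega(Sf_t-\mathbf y)$, and distillation projects it orthogonally onto $W$. Hence $A=\sqrt\eta\,\Omega^{1/2}S|_W$ satisfies $\|A\|\le1$, and
$$f_{t+1}=(1-A^*A)f_t+\sqrt\eta\,A^*\Omega^{1/2}\mathbf y. \tag{5}$$
Since $s\big(\sum_{t<T}(1-s)^t\big)^2\le T$ for $s\in[0,1]$,
$$\|f_T\|_k^2\le\eta ET\|\mathbf y\|^2. \tag{6}$$

### A.2 Proof of Theorem 3.4

#### A.2.1 Polynomial Approximation of Distilled Models

Let $\mathcal Q_N$ consist of the functions $q$ on $\mathcal X$ for which $q\circ\Phi$ is a polynomial of degree less than $N$ in each variable. Its dimension is $N^d$.

**Lemma A.2.** *For every $N\ge1$, the following hold.*

*(i) There are deterministic $q_\iota\in\mathcal Q_N$ and continuous $v_\iota$, indexed by $\iota\in\{0,\dots,N-1\}^d$, such that $|k(x,z)-\sum_\iota q_\iota(x)v_\iota(z)|\le Ce^{-cN}$ on $\mathcal X\times\mathcal Z$.*

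*(ii) There is a linear map $J_N:W\to\mathcal Q_N$ with $\|h-J_Nh\|_\infty\le Ce^{-cN}\|h\|_k$. The constants do not depend on $Z$.*

*Proof.* Choose $\chi\in C_c^\infty(\mathbb R^p\setminus\mathcal X)$ equal to one on $\mathcal Z$. The function $\chi(z)k(\Phi(u),z)$ and its $z$-derivatives of order at most $M$ extend holomorphically in $u$ to a fixed complex neighborhood of $I$, with bounds uniform in $z$. Expanding in tensor Chebyshev polynomials in $u$ gives
$$\chi(z)k(x,z)=\sum_{\iota\in\mathbb N_0^d}q_\iota(x)v_\iota(z),\qquad\|q_\iota\|_\infty\le1,\qquad\|v_\iota\|_{C^M}\le Ce^{-c|\iota|}.$$
Truncation proves (i). By Lemma A.1, also $\|v_\iota\|_k\le Ce^{-c|\iota|}$. For $h=\sum_ja_jk_{z_j}$ and $x\in\mathcal X$,
$$h(x)=\sum_\iota q_\iota(x)\sum_ja_jv_\iota(z_j)=\sum_\iota q_\iota(x)\langle h,v_\iota\rangle_k.$$
Truncating this series proves (ii). ∎

#### A.2.2 Moment Inequality

Fix a closed ball $U$ that is disjoint from $\mathcal X$ and centered at some $z_0\in\mathcal Z$. Then $\tilde\rho(U)>0$. For a signed measure $g$ on $\mathcal X$, let $\|g\|$ be its total variation and put $Kg(z)=\int k(x,z)\,dg(x)$.

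**Proposition A.3.** *Under any of (a), (b), and (c), every $g$ with $\|g\|\le1$ satisfies*
$$\Big|\int x^\alpha\,dg(x)\Big|\le C^{|\alpha|+1}\epsilon^\theta\quad\text{for all }\alpha\in\mathbb N_0^p,\qquad\text{where }\epsilon=\sup_U|Kg|. \tag{7}$$

*Proof.* Call a function depending on $g$ *small* on a set if it is bounded there by $C\epsilon^\theta$, with the set and the constants independent of $g$. Call it *small near* a point if it is small on a complex neighborhood of that point. By Cauchy's estimates, this property passes to any fixed derivative. By Lemma A.6, $Kg$ is small near $z_0$.

We repeatedly use one observation. A quantity bounded by $C^{j+1}\epsilon^\theta+Ce^{-cj}$ for every integer $j\ge0$ is bounded by $C'\epsilon^{\theta'}$. Indeed, for $\epsilon<1$ one takes $j$ to be the integer part of a sufficiently small multiple of $\log(1/\epsilon)$.

We divide the proof into five parts.

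**Part 1: an additional variable.** For Matérn and two-layer kernels, we use the following notation. Here $\Delta_S=\sum_{i<j}(\zeta_i\partial_j-\zeta_j\partial_i)^2$ is the spherical Laplacian.

| | Matérn | ReLU |
|---|---|---|
| variable $\zeta$, base point $\zeta_0$ | $\zeta\in\mathbb R^p$, $\zeta_0=z_0$ | $\zeta\in\mathbb R^{p+1}$, $\zeta_0=\bar z_0$ |
| $Q_x(\zeta)$ | $(\zeta-x)\cdot(\zeta-x)$ | $\zeta\cdot\zeta-(\hat x\cdot\zeta)^2$ |
| $F(s)$ and $\omega$ | $F_\nu(s)$ and $1$ | $\sqrt s$ and $0$ |
| $d\tilde g$ | $dg$ | $\lvert\bar x\rvert\,dg$ |
| $\mathcal L$ | $1$ | $p+1$ (feature), $\ p+2-\Delta_S$ (tangent) |

In both columns, $\mathcal L$ commutes with $\Delta$, and
$$\nabla Q_x\cdot\nabla Q_x=4Q_x,\qquad\Delta Q_x=2p,\qquad4sF''+4(1-\nu)F'=\omega F.$$
For $F_\nu$, the last identity follows by integrating the $v$-derivative of the integrand in (1). Differentiating it $j$ times gives, wherever $Q_x>0$,
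$$(\Delta-\omega)\big[F^{(j)}(Q_x)\big]=4(\tau-j-1)F^{(j+1)}(Q_x). \tag{8}$$
Define
$$V(\zeta,t)=\mathcal L\int F(Q_x(\zeta)+t)\,d\tilde g(x).$$

For Matérn kernels, $V(\cdot,0)=Kg$. For two-layer kernels, put $a=\hat x\cdot\zeta$ and $\varrho=\sqrt{Q_x}$, and let $\vartheta$ be the angle between $\hat x$ and $\zeta$. Then
$$\pi|\zeta|\psi(a/|\zeta|)=\varrho+\lambda(\pi-\vartheta)a,$$
with $\lambda=1$ for the feature kernel and $\lambda=2$ for the tangent kernel. On functions of $(a,\varrho)$, the Laplacian is $\partial_a^2+\partial_\varrho^2+(p-1)\varrho^{-1}\partial_\varrho$. It follows that
$$\Delta\varrho=\frac{p-1}\varrho,\qquad\Delta(a\vartheta)=\frac{p-1}\varrho-\frac{(p+1)\varrho}{|\zeta|^2}.$$
Homogeneity gives $|\zeta|^2\Delta\varrho=(\Delta_S+p)\varrho$. Combining these identities,
$$|\zeta|^2\Delta\big[\varrho+\lambda(\pi-\vartheta)a\big]=\mathcal L\varrho. \tag{9}$$
Thus $V(\zeta,0)=\pi(\zeta\cdot\zeta)\Delta\big[\zeta_{p+1}Kg(\zeta_{1:p}/\zeta_{p+1})\big]$. For both families, $V(\cdot,0)$ is therefore small near $\zeta_0$.

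Now assume (a). By (8),
$$\frac{\partial_t^jV(\zeta,0)}{j!}=\frac{(\Delta-\omega)^jV(\zeta,0)}{4^j\,j!\prod_{i=1}^j(\tau-i)}.$$
On a fixed smaller neighborhood of $\zeta_0$, Cauchy's estimates bound the numerator by $C^{j+1}(2j)!\,\epsilon^\theta$. Since $\tau\notin\mathbb N$, we have $|\tau-i|\ge ci$ for all $i\ge1$. The quotient is therefore at most $C^{j+1}\epsilon^\theta$ in absolute value. Summing the Taylor series in $t$ shows that $V$ is small near $(\zeta_0,0)$.

Fix $b>0$. On the segment from $(\zeta_0,0)$ to $(0,b)$, the quantity $Q_x(\zeta)+t$ is positive, uniformly in $x\in\mathcal X$. So $V$ is bounded and holomorphic on a fixed complex neighborhood of this segment. Lemma A.6 shows that $V$ is small near $(0,b)$. Consequently,
$$\tilde V(\zeta,t):=V(\zeta,t-\zeta\cdot\zeta)\ \text{ is small near }(0,b). \tag{10}$$

**Part 2: Matérn kernels under (a).** Choose $b_0\ge1$ with $|x|^2\le b_0$ on $\mathcal X$, and take $b=32b_0$. For $|\alpha|\le N$,
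$$\partial_\zeta^\alpha\partial_t^{N-|\alpha|}\tilde V(0,b)=(-2)^{|\alpha|}\int x^\alpha F_\nu^{(N)}(b+|x|^2)\,dg.$$
For $N>\nu$, differentiating (1) and substituting $v\mapsto s/(4v)$ gives
$$F_\nu^{(N)}(s)=(-1)^N\frac{\Gamma(N-\nu)}{4^\nu\Gamma(\nu)}s^{\nu-N}F_{N-\nu}(s).$$
Put $w_N(s)=(1+s/b)^{\nu-N}F_{N-\nu}(b+s)$. By (10) and Cauchy's estimates,
$$\Big|\int x^\alpha w_N(|x|^2)\,dg\Big|\le C^{N}\epsilon^\theta\qquad(|\alpha|\le N,\ N>\nu+1). \tag{11}$$

It remains to remove the weight. Formula (1) gives $|F_\mu(s)-1|\le|s|/(4(\mu-1))$ for $\operatorname{Re}s>0$ and $\mu>1$. Hence there is $N_0$ such that, for $N\ge N_0$, the function $1/w_N$ is holomorphic and bounded by $2(3/2)^N$ on $|s|\le16b_0$. Let $P_N$ be its Taylor polynomial of degree $\lfloor N/4\rfloor$. The absolute values of the coefficients of $P_N$ sum to at most $C^N$. Since $0<w_N\le1$ on $[0,b_0]$, on that interval we have
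$$|1-P_Nw_N|\le2(3/2)^N\sum_{j>N/4}16^{-j}\le4(3/4)^N.$$
If also $N\ge2|\alpha|$, we can apply (11) to each monomial of $x^\alpha P_N(|x|^2)$. This gives
$$\Big|\int x^\alpha dg\Big|\le C^N\epsilon^\theta+4b_0^{|\alpha|/2}(3/4)^N.$$
Taking $N=N_0+2|\alpha|+j$ and optimizing over $j$ proves (7).

**Part 3: two-layer kernels under (a).** Put $H_N(\zeta)=\int(\hat x\cdot\zeta)^{2N}d\tilde g$. The rotation fields in $\Delta_S$ annihilate $\zeta\cdot\zeta$, so
$$\tilde V(\zeta,1)=\mathcal L\int\sqrt{1-(\hat x\cdot\zeta)^2}\,d\tilde g=\sum_{N\ge0}(-1)^N\binom{1/2}{N}\mathcal LH_N(\zeta).$$
Since $|\binom{1/2}N|\ge4^{-N}$, statement (10) bounds $\mathcal LH_N$ by $C^{N+1}\epsilon^\theta$ on the real unit sphere. At a point of the sphere where $|H_N|$ is largest, $H_N\Delta_SH_N\le0$, and hence $|\mathcal LH_N|\ge|H_N|$. Therefore
$$\sup_{|\zeta|=1}|H_N(\zeta)|\le C^{N+1}\epsilon^\theta\qquad(N\ge0). \tag{12}$$

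We show that (12) implies (7). By polarization, each monomial of degree $2N$ in $\hat x$ has $\tilde g$-integral bounded by $C^{N+1}\epsilon^\theta$. Let $s=\hat x_{p+1}^2=|\bar x|^{-2}$. On $\mathcal X$, this lies in $[s_0,1]$ for some $s_0>0$, and
$$x^\alpha dg=\prod_{i\le p}(\hat x_i\hat x_{p+1})^{\alpha_i}\;s^{1/2-|\alpha|}\,d\tilde g.$$
The function $s^{1/2-|\alpha|}$ is bounded by $C^{|\alpha|+1}$ on the disc $|s-1|\le1-s_0/2$. Its Taylor polynomial of degree $j$ at $1$ therefore has error at most $C^{|\alpha|+1}e^{-cj}$ on $[s_0,1]$. Its coefficients in powers of $s$ have absolute sum at most $C^{|\alpha|+j+1}$. Substituting this polynomial produces only monomials in $\hat x$ of even degree at most $2|\alpha|+2j$. Thus
$$\Big|\int x^\alpha dg\Big|\le C^{|\alpha|+1}\big(C^j\epsilon^\theta+e^{-cj}\big),$$
which proves (7).

**Part 4: condition (c).** Define $\tilde g$ and $H_N$ as for two-layer kernels. The vectors $\hat x$, $x\in\mathcal X$, lie in a linear hyperplane $\mathcal H\subset\mathbb R^{p+1}$. The function
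$$v(\zeta)=\int\psi(\hat x\cdot\zeta)\,d\tilde g$$
is bounded and holomorphic on the open unit ball of the complexification of $\mathcal H$. At the orthogonal projection of $\hat z$ onto $\mathcal H$, it equals $Kg(z)/|\bar z|$.

Projection from the sphere to $\mathcal H$ is a local diffeomorphism away from $\mathcal H$. The projections of the points $\hat z$, $z\in U$, therefore contain a ball inside the open unit ball of $\mathcal H$. By Lemma A.6, $v$ is small near $0$.

By (4), the homogeneous part of $v$ of degree $2N$ is $H_N$ times a number at least $c(N+1)^{-3}$. This proves (12) on $\mathcal H$. Since $H_N$ depends only on the projection onto $\mathcal H$, (12) holds in full, and (7) follows as in Part 3.

**Part 5: condition (b).** We may assume $\tau\in\mathbb N$. Since $p\ge2$ and $\mathcal X$ is an embedded closed cell, $\mathbb R^p\setminus\mathcal X$ is connected [15, Proposition 2B.1]. By Lemma A.6, $Kg$ and each of its derivatives are small on any fixed compact subset of this complement.

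We construct a formally self-adjoint, second-order elliptic operator $\mathcal D$ with analytic coefficients, and a distribution $\Psi$, such that
$$\mathcal D\Psi=c_0\tilde g\ \text{ with }c_0\ne0,\qquad\Psi\text{ is small on compact subsets of }\mathbb R^p\setminus\mathcal X. \tag{13}$$
For Matérn kernels, take $\mathcal D=1-\Delta$ and $\Psi=(1-\Delta)^{\tau-1}Kg$. The equation follows from the Fourier transform of the kernel.

For two-layer kernels, $p\ge3$ is odd. Identify $\mathbb R^p$ with the open upper hemisphere by $z\mapsto\hat z$, use spherical volume, and take
$$\mathcal D=p-2-\Delta_S,\qquad\Psi(z)=\int Q_x(\hat z)^{1-p/2}\,d\tilde g(x).$$
Away from its singularities, $Q_x^{1-p/2}$ is harmonic and homogeneous of degree $2-p$, so $\Delta_S$ multiplies it by $p-2$. On the hemisphere it equals $\sin^{2-p}\vartheta$, whose only singularity is the Newtonian one at $\hat x$. Green's formula on a shrinking cap gives the equation in (13). Moreover, away from its singularities $\mathcal L$ multiplies $Q_x^{1-p/2}$ by $p+1$ or by $4$. By (8), $\Psi$ is thus a nonzero constant times $\Delta^{\tau-1}V(\cdot,0)$ off $\mathcal X$. By (9), this is a fixed differential operator applied to $Kg$, which proves the smallness in (13).

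Next we straighten $\mathcal X$. The normal bundle over the cube is trivial. Approximating a continuous normal frame gives polynomial fields $e_1,\dots,e_{p-d}$ that complete the columns of $d\Phi$ to a basis on $I$. The map
$$(u,s)\mapsto\Phi(u)+\sum_is_ie_i(u)$$
is injective and has invertible differential on the compact set $I\times\{0\}$. It therefore gives analytic coordinates near $\mathcal X$, in which $\mathcal X\subset\{s_1=0\}$.

Apply Lemma A.9 in these coordinates with data $x^\alpha$ for Matérn kernels and $x^\alpha/|\bar x|$ for ReLU kernels. We obtain $v_\alpha$ on a neighborhood $O$ of $\mathcal X$, independent of $\alpha$, with
$$\mathcal Dv_\alpha=0,\qquad v_\alpha\,d\tilde g=x^\alpha dg,\qquad\|v_\alpha\|_{C^1(O)}\le C^{|\alpha|+1}.$$
Fix $\chi\in C_c^\infty(O)$ equal to one near $\mathcal X$. By (13),
$$\int x^\alpha dg=c_0^{-1}\int\Psi\,\mathcal D(\chi v_\alpha).$$
The function $\mathcal D(\chi v_\alpha)$ is bounded by $C^{|\alpha|+1}$ and is supported in $\operatorname{supp}\nabla\chi$, where $\Psi$ is small. This proves (7). ∎

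#### A.2.3 Approximation from Random Public Inputs

**Proposition A.4.** *With probability at least $1-Ce^{-cn_0}$ over $Z$, the following holds. For every $1\le L\le n_0^{1/d}$ and every target in Assumption 3.2, there is $h\in W$ with*
$$\|h-f^*\|_\rho\le CL^{-\beta},\qquad\|h\|_k\le Ce^{L/4},\qquad\|h\|_\infty\le C.$$

*Proof.* By increasing $C$, we may assume that $n_0$ is large.

**Part 1: from the sample to the ball.** Let $N=\lfloor c_1n_0^{1/d}\rfloor$, and let $\mathcal V$ be the span of the functions $v_\iota$ in Lemma A.2(i). The sets $\{v>t\}$ with $v\in\mathcal V$ and $t\in\mathbb R$ have VC dimension at most $N^d+1$. Choose $c_1$ sufficiently small. By Lemma A.7, with probability at least $1-Ce^{-cn_0}$, every such set of mass greater than $\tilde\rho(U)/4$ meets $Z$. We work on this event.

Applying this to $v$ and $-v$ shows that each $v\in\mathcal V$ satisfies $|v|\le\max_Z|v|$ on a subset of $U\cap\mathcal Z$ of mass at least $\tilde\rho(U)/2$. By absolute continuity, the Lebesgue measure of this subset is bounded below by a positive constant.

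For $\|g\|\le1$, the function $Kg$ is within $Ce^{-cN}$ of an element of $\mathcal V$, uniformly on $\mathcal Z$. It is also bounded and holomorphic on a fixed complex neighborhood of $U$. Lemma A.6 therefore gives
$$\sup_U|Kg|\le C\big(\max_Z|Kg|+e^{-cL}\big)^\theta.$$
Combine this with (7). Use the inequality $a^\theta\le\delta^\theta+a/\delta$, valid for $a\ge0$ and $0<\delta\le1$, with $\delta=e^{-L/8}$. By homogeneity, every signed measure $g$ on $\mathcal X$ satisfies
$$\Big|\int x^\alpha dg\Big|\le C_0^{|\alpha|+1}\Big(e^{L/8}\max_Z|Kg|+e^{-c_2L}\|g\|\Big). \tag{14}$$

**Part 2: duality.** Consider the functions $\sum_ja_jk_{z_j}+r$ with $\sum_j|a_j|\le A_1$ and $\|r\|_\infty\le A_2$. They form a closed convex subset of $C(\mathcal X)$ with support function $A_1\max_Z|Kg|+A_2\|g\|$. By (14) and the Hahn–Banach theorem, there is $h_\alpha\in W$ such that
$$\|h_\alpha\|_k\le\kappa C_0^{|\alpha|+1}e^{L/8},\qquad\|h_\alpha-x^\alpha\|_\infty\le C_0^{|\alpha|+1}e^{-c_2L}.$$

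**Part 3: the target.** Let $f_{\le\lambda}$ be the part of $f^*$ with frequencies $|\xi|\le\lambda$. The $L^1$ bound on the Fourier transform gives $\|f_{\le\lambda}\|_\infty\le C$ and
$$f_{\le\lambda}(x)=\sum_\alpha b_\alpha x^\alpha,\qquad|b_\alpha|\le C\frac{\lambda^{|\alpha|}}{\alpha!},\qquad\sum_\alpha|b_\alpha|C_0^{|\alpha|+1}\le Ce^{C_0p\lambda}.$$
Choose $\lambda$ so that $C_0p\lambda=\min(1/8,c_2/2)L$. Then $h=\sum_\alpha b_\alpha h_\alpha$ converges in $W$, with $\|h\|_k\le Ce^{L/4}$ and $\|h-f_{\le\lambda}\|_\infty\le Ce^{-c_2L/2}$.

It remains to prove $\|f^*-f_{\le\lambda}\|_\rho\le C\lambda^{-\beta}$. Let $f^{(t)}$ be the part of $f^*$ with $t<|\xi|\le2t$. Then $f^{(t)}=f^{(t)}*\varphi_t$, where $\varphi_t=t^p\varphi(t\,\cdot)$ for a fixed Schwartz function $\varphi$. By (3), $\sup_z\int|\varphi_t(x-z)|\,d\rho(x)\le Ct^{p-d}$. The Cauchy–Schwarz inequality gives
$$\|f^{(t)}\|_\rho^2\le Ct^{p-d}\|f^{(t)}\|_{L^2(\mathbb R^p)}^2\le Ct^{p-d-2\sigma}=Ct^{-2\beta}.$$
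Summing the norms over $t=2^j\lambda$, $j\ge0$, completes the proof. ∎

#### A.2.4 Comparison of Empirical and Population Norms

The iterates can have exponentially large norms, so we must control rare private samples as well as typical ones. The next lemma uses a growth estimate in the spirit of [10].

**Lemma A.5.** *Fix $C_1\ge1$, and let $N=\lceil C_1n^{1/(2\beta+d)}\rceil$. Let $\Lambda\in[1,\infty]$ be the supremum of $\|q\|_\rho/\|q\|_n$ over nonzero $q\in\mathcal Q_N$. Then*
$$\mathbb E\big[\min(\Lambda^2,e^{2N})\mathbf 1_{\{\Lambda>2\}}\big]\le C/n.$$

*Proof.* We may assume that $n$ is large, and we work in the coordinates of $I$. Since $\beta>d/2$, the number $a=n/N^{2d}$ grows as a positive power of $n$. Expansion in Legendre polynomials gives $\|q\|_\infty^2\le CN^{2d}\|q\|_\rho^2$. By Lemma A.8, $\mathbb P(\Lambda>2)\le N^de^{-ca}$.

For $1\le\ell\le N$, let $\mathcal A_\ell$ be the event that every point of $I$ is within $c_3\ell/N^2$ of a sample point in the maximum norm. Here $c_3$ is a small constant. Dividing $I$ into cubes gives $\mathbb P(\mathcal A_\ell^c)\le Cne^{-ca\ell}$. We claim that
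$$\Lambda\le n^{C\ell}\quad\text{on }\mathcal A_\ell. \tag{15}$$

Normalize $q$ so that $\tilde q(u)=q(u)\prod_i(1-u_i^2)^\ell$ has maximum modulus one on $I$, attained at $u^*$. Write $u_i=\cos\vartheta_i$ with $\vartheta_i\in[0,\pi]$. In each $\vartheta_i$, the function $\tilde q$ is a trigonometric polynomial of degree at most $3N$ that vanishes to order $2\ell$ at $0$ and $\pi$. Bernstein's inequality and Taylor's theorem give
$$1\le\frac{\big(3N\min(\vartheta_i^*,\pi-\vartheta_i^*)\big)^{2\ell}}{(2\ell)!}.$$
Hence $\min(\vartheta_i^*,\pi-\vartheta_i^*)\ge c\ell/N$, and so $|u_i-u_i^*|\ge c(\ell/N)|\vartheta_i-\vartheta_i^*|$ for all $u\in I$.

On $\mathcal A_\ell$, some sample point therefore has all its angles within $Cc_3/N$ of those of $u^*$. If $c_3$ is small, Bernstein's inequality gives $|q|\ge|\tilde q|\ge1/2$ at that point. Thus $\|q\|_n\ge1/(2\sqrt n)$. On the other hand, Markov's inequality for polynomials gives
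$$\|q\|_\infty\le2\max\{|q(u)|:|u_i|\le1-1/(2dN^2)\text{ for all }i\}\le2(2dN^2)^{d\ell}.$$
This proves (15).

Split the expectation according to the first $\ell$ for which $\mathcal A_\ell$ holds. It is at most
$$n^{C}\,\mathbb P(\Lambda>2)+\sum_{\ell=1}^{N-1}n^{C(\ell+1)}\,\mathbb P(\mathcal A_\ell^c)+e^{2N}\,\mathbb P(\mathcal A_N^c).$$
This is at most $C/n$ because $a/\log n\to\infty$. ∎

#### A.2.5 Upper Bound

Set $L=\min(\log T,n_0^{1/d})$. On the event of Proposition A.4, let $h$ be the function given there. Otherwise put $h=0$. Then $h$ depends only on $Z$ and $f^*$, and
$$\|h\|_k\le CT^{1/4},\qquad\|h\|_\infty\le C,\qquad\mathbb E\|h-f^*\|_n^2=\mathbb E\|h-f^*\|_\rho^2\le CL^{-2\beta}. \tag{16}$$
Take $N$ as in Lemma A.5, and write $\delta_N=Ce^{-cN}$ for the bound in Lemma A.2(ii). Choose $C_1$ large enough that $T^*\delta_N^2\le C/n$. We also have $T^*\le e^{2N}$.

Put $v=f_T-h$, $\mathbf w=\mathbf y-(f^*(x_j))_j$, and $\mathbf r=((f^*-h)(x_j))_j$. By (5),
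$$\Omega^{1/2}Sv=-\eta^{-1/2}A(1-A^*A)^Th+\Pi\,\Omega^{1/2}(\mathbf r+\mathbf w),\qquad\Pi=1-(1-AA^*)^T. \tag{17}$$
Here $0\le\Pi\le1$ and $\|A(1-A^*A)^T\|^2\le1/(2T)$.

By Lemma A.2(ii), $A$ is within $C\delta_N$ of an operator of rank at most $N^d$. All but $N^d$ eigenvalues of $AA^*$ are therefore at most $C\delta_N^2$. Since $(1-(1-s)^T)^2\le\min(1,Ts)$ on $[0,1]$,
$$\operatorname{tr}\Pi^2\le N^d+CnT\delta_N^2\le CN^d.$$

Let $\mathbb E'$ denote expectation given all inputs and the split. Under this conditioning, the entries of $\mathbf w$ are independent and centered, with variances at most $\gamma^2$. Using $1\le\Omega\le E$ in (17), we obtain
$$\mathbb E'\|v\|_n^2\le CY,\qquad Y=T^{-1/2}+\|h-f^*\|_n^2+N^d/n.$$
Note that $1/n\le Y\le C$. By (6) and (16), also $\mathbb E'\|v\|_k^2\le CT$.

When $\Lambda$ is finite, comparing $v$ with $J_Nv$ gives $\|v\|_\rho\le\Lambda(\|v\|_n+2\delta_N\|v\|_k)$. We always have $\|v\|_\rho\le\kappa\|v\|_k$. Therefore
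$$\mathbb E'\|v\|_\rho^2\le C\min(\Lambda^2Y,\,e^{2N}).$$
Separating the event $\{\Lambda\le2\}$ from its complement and applying Lemma A.5 and (16), we get
$$\mathbb E\|f_T-f^*\|_\rho^2\le C\big(T^{-1/2}+L^{-2\beta}+N^d/n\big).$$
For $3\le T\le T^*$, both $T^{-1/2}$ and $N^d/n$ are at most $C(\log T)^{-2\beta}$. This proves the upper bound in (2).

#### A.2.6 Lower Bounds

For $J\ge1$, choose $J$ points $a_j\in\mathcal X$ at mutual distances at least $2\delta$, where $\delta=cJ^{-1/d}\le1$. Let $\varphi$ be smooth, supported in the open unit ball, and equal to one on the ball of radius $1/2$. Put
$$\varphi_j(x)=c_4\delta^\beta\varphi\big((x-a_j)/\delta\big),\qquad f_{\mathbf s}=\sum_js_j\varphi_j,\qquad\mathbf s\in\{\pm1\}^J.$$
The supports are disjoint, so $\|f_{\mathbf s}\|_{H^l}^2\le Cc_4^2J\delta^{2\beta+p-2l}$ for integers $l\ge0$. Interpolation gives the same bound for $l=\sigma$, where it equals $Cc_4^2J\delta^d$. For small $c_4$, every $f_{\mathbf s}$ therefore satisfies Assumption 3.2.

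By (3), the $\varphi_j$ are orthogonal in $L^2(\rho)$ with $\|\varphi_j\|_\rho^2\asymp\delta^{2\beta+d}$. For uniform random signs and any subspace $\mathcal S\subset L^2(\rho)$ of dimension at most $J/2$,
$$\mathbb E_{\mathbf s}\operatorname{dist}^2(f_{\mathbf s},\mathcal S)=\sum_j\operatorname{dist}^2(\varphi_j,\mathcal S)\ge\frac J2\min_j\|\varphi_j\|_\rho^2\ge cJ^{-2\beta/d}. \tag{18}$$

Apply (18) conditionally on $Z$, with $\mathcal S=W$ and $J=2n_0$. This gives $\mathcal R(\hat f)\ge cn_0^{-2\beta/d}$ for every estimator with values in $W$.

Suppose in addition that $\mathbb E\|\hat f\|_k^2\le CT$ uniformly over the targets. By (6), this holds for $f_T$. Lemma A.2(ii) and (18), with $\mathcal S=\mathcal Q_N$ and $J=2N^d$, give
$$\mathcal R(\hat f)\ge cN^{-2\beta}-CTe^{-cN}.$$
Taking $N=\lceil C'\log T\rceil$ with $C'$ large yields $\mathcal R(\hat f)\ge c(\log T)^{-2\beta}$. This completes the proof of Theorem 3.4. ∎

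The centralized lower bound follows from the same family. Take Gaussian noise and $J=\lceil n^{d/(2\beta+d)}\rceil$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $O(n\delta^{2\beta+d})=O(1)$. Assouad's lemma then gives risk at least $cJ\delta^{2\beta+d}\asymp n^{-2\beta/(2\beta+d)}$.

### A.3 Proof of Theorem 3.5

We first find a nonzero linear differential operator $\mathcal P$, with smooth coefficients independent of $z$, such that $\mathcal Pk_z=0$ away from $z$. For Matérn kernels, (8) shows that $\mathcal P=(\Delta-1)^\tau$ works.

For two-layer kernels, exchange the roles of $x$ and $z$ in (8) and (9). They show that $\Delta^\tau|\zeta|^2\Delta$ annihilates the extension of $k_z$ that is homogeneous of degree one, away from the line through $\bar z$. On functions homogeneous of degree $j$,
$$\Delta=|\zeta|^{-2}\big(\Delta_S+j(j+p-1)\big).$$
Hence a fixed monic polynomial in $\Delta_S$ annihilates $\hat x\mapsto k_z(x)/|\bar x|$ on the hemisphere away from $\hat z$. Writing this equation in the variable $x$ gives $\mathcal P$.

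Since $d=p$, the set $\mathcal X$ has nonempty interior, and $\rho$ has a Lebesgue density bounded below on $\mathcal X$. The operator $\mathcal P$ is elliptic, so we can choose $\varphi\in C_c^\infty(\operatorname{int}\mathcal X)$ with $f^*=\mathcal P^*\varphi\ne0$. Scale $\varphi$ so that Assumption 3.2 holds. Every $h\in W$ satisfies
$$\int_{\mathcal X}hf^*\,dx=\int_{\mathcal X}(\mathcal Ph)\varphi\,dx=0.$$
It follows that $\|h-f^*\|_\rho^2\ge c\int_{\mathcal X}(h-f^*)^2dx\ge c\int_{\mathcal X}(f^*)^2dx>0$. ∎

### A.4 Proof of Corollary 3.6

The new private support $\mathcal X\times\{0\}$ satisfies Assumption 3.1 in $\mathbb R^{p+1}$ and lies in a hyperplane. The new public distribution has a density, and its support $\mathcal Z\times[1,2]$ is compact and disjoint from the private support. The trace map $H^{\sigma+1/2}(\mathbb R^{p+1})\to H^\sigma(\mathbb R^p)$ has a bounded right inverse, so Assumption 3.2 holds with the same $\beta$ and radius $CR$. Apply Theorem 3.4(b) for Matérn kernels and Theorem 3.4(c) for ReLU kernels. ∎

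### A.5 Useful Lemmas

The first lemma is a form of the known propagation of smallness for analytic functions [2, 35]. We include a short proof.

**Lemma A.6.** *Let $O\subset\mathbb C^q$ be open and connected, $\mathcal K\subset O$ compact, $B\subset O\cap\mathbb R^q$ a closed ball, and $\delta>0$. There are $C$ and $\theta\in(0,1)$ such that*
$$\sup_{\mathcal K}|v|\le C\big(\sup_{\mathcal A}|v|\big)^\theta$$
*for every holomorphic $v$ on $O$ with $|v|\le1$ and every $\mathcal A\subset B$ of Lebesgue measure at least $\delta$.*

*Proof.* Put $\epsilon=\sup_{\mathcal A}|v|$. For small $r$, cover $B$ by $O(r^{-q})$ real cubes of half-side $r$. The set $\mathcal A$ occupies a fraction at least $c\delta$ of one of them. On the concentric polydisc of radius $r$, the Taylor polynomial of $v$ of degree less than $N$ has error at most $(Cr)^N$.

By the multivariate Remez inequality [6] and Bernstein's growth estimate, the supremum of this polynomial on the polydisc is at most $C_2^N$ times its supremum on the part of $\mathcal A$ in the cube. By scaling, $C_2$ does not depend on $r$. Hence $|v|\le C_2^N(\epsilon+2(Cr)^N)$ on the polydisc. Fix $r$ with $C_2Cr\le1/2$ and optimize over $N$ to obtain $|v|\le C\epsilon^\theta$ there.

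Hadamard's three-circles theorem, applied on complex lines, carries such a bound from a ball to any larger concentric ball compactly contained in $O$. Finitely many chains of overlapping balls reach all of $\mathcal K$. ∎

**Lemma A.7 ([5]).** *Consider a suitably measurable class of sets of VC dimension at most $V$, and $n_0\ge\max(V,8/\delta)$ independent samples. The probability that some set of mass greater than $\delta$ contains no sample is at most $2(2en_0/V)^V2^{-\delta n_0/2}$.*

**Lemma A.8 (Matrix Chernoff inequality [34]).** *Let $\mathcal Q$ be a finite-dimensional space of functions with $\|q\|_\infty^2\le b\|q\|_\rho^2$ for all $q\in\mathcal Q$. With probability at least $1-(\dim\mathcal Q)e^{-n/(8b)}$, every $q\in\mathcal Q$ satisfies $\|q\|_\rho^2\le2\|q\|_n^2$.*

**Lemma A.9 (Linear Cauchy–Kovalevskaya theorem [16, Section 9.4]).** *Let $\mathcal K$ be a compact subset of a real coordinate hyperplane, and let $\mathcal D$ be a second-order elliptic operator with analytic coefficients near $\mathcal K$. For every complex neighborhood $O$ of $\mathcal K$, there are a smaller complex neighborhood $O'$ and a constant $C$ with the following property. For every bounded holomorphic $\varphi$ on $O$, the equation $\mathcal Dv=0$ has a holomorphic solution on $O'$ with Cauchy data $(\varphi,0)$ on the hyperplane and $\sup_{O'}|v|\le C\sup_O|\varphi|$.*

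Lemma A.9 is usually stated near one point. The local solutions agree on overlaps by uniqueness, which gives the form above.

## B Details on Section 4

*Proof of Theorem 4.1.* With exact messages, Algorithm 2 outputs $f_T$. The risk bound follows from Theorem 3.4 or Corollary 3.6, and repeated squaring uses $O(\log T)$ matrix multiplications.

For rounded messages, let $\delta_Z=\min(1,\min_{j\ne l}|z_j-z_l|)$ and $\|\mathbf v\|_*=\|\mathcal I\mathbf v\|_k$. Interpolating with disjoint bumps of radius $\delta_Z/2$ and using Lemma A.1 gives
$$\kappa^{-1}\max_j|v_j|\le\|\mathbf v\|_*\le C\delta_Z^{-M}\max_j|v_j|. \tag{19}$$
By (5), $G$ is a contraction in $\|\cdot\|_*$.

Round each transmitted number with absolute error at most $c\delta_Z^M/(n_0T^2)$. For small $c$, (19) shows that the reconstructed coefficients satisfy $\|\hat G-G\|_*\le T^{-2}$ and $\|\hat{\mathbf b}-\mathbf b\|_*\le T^{-2}$. Let $\hat{\mathbf v}_t$ be the iterates of the reconstructed map, and put $e_t=\|\hat{\mathbf v}_t-\mathbf v_t\|_*$. By (6),
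$$e_{t+1}\le(1+T^{-2})e_t+T^{-2}\big(1+C\sqrt T\|\mathbf y\|\big),\qquad e_0=0.$$
Hence $e_T\le CT^{-1/2}(1+\|\mathbf y\|)$. Rounding the final broadcast adds at most $T^{-2}$. The expected squared $L^2(\rho)$ distance between the output and $f_T$ is therefore at most $C/T\le C/n$.

It remains to count bits. By (6) and (19), every transmitted number has absolute value at most
$$C\big(\delta_Z^{-M}+\sqrt{nT}\,(1+\|\mathbf y\|)\big).$$
A bounded public density gives $\mathbb P(\delta_Z<t)\le Cn_0^2t$ for $t\le1$, so $\mathbb E\log(1/\delta_Z)\le C\log(2n_0)$. Since $\mathbb E\|\mathbf y\|^2\le C$, the expected length of each number is $O(\log T+\log n)=O(n^{1/(2\beta+d)})$. ∎

## C Limitations and Future Works

**Constants and Precision.** The exponents depend only on $\beta$ and $d$. The constants also depend on the ambient dimension and on the geometry of both supports, and they may be very large. The stopping rule uses $\beta$ and $d$. Theorem 4.1 accounts for the rounding of messages but treats local computation as exact. We make no claim about performance in standard floating-point arithmetic, and we prove no privacy guarantee.

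**Models and Distributions.** As in the analysis of DCL-KR in [25], all parties share one fixed kernel, so networks that learn features are not covered. For deep ReLU kernels, we prove optimality when the private inputs lie in a hyperplane, which a spare coordinate ensures. Their classification without this condition remains open. It is also open whether the intrinsic rate persists on manifolds that are smooth but not analytic.
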